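# Inferring near-optimal bounds on the performance of a control policy from trajectories with recorded disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the expected finite-horizon return of a policy from off-policy trajectories in which the disturbances are recorded. The dynamics and the reward function are unknown, defined on cubes, and Lipschitz continuous in the state, action and disturbance, with known constants. The disturbances are i.i.d. with an unknown law. We give a polynomial algorithm whose bounds hold with high probability even for adaptively collected data, and we express their tightness through an explicit function of the disturbance law and the sample density. For every disturbance law, this function gives the minimax error of both policy evaluation and policy optimization, up to logarithmic factors. The optimality statement is for a fixed horizon larger than the state dimension and a Lipschitz bound on the dynamics of at least one. With $D$ state-action dimensions and uniform disturbances in dimension $k$, accuracy $\varepsilon$ then takes $\tilde\Theta(\varepsilon^{-D-2k/(D+k+2)})$ transitions.**

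## I. Introduction

In inventory management, energy systems and finance, a controlled system is often driven by an external disturbance, such as a demand, an inflow or a price. The disturbance is unknown when the action is chosen, but it is recorded afterwards. Its effect on the system may be unknown too. Before deploying a policy, one would like to use the records to guarantee that its expected return is high enough.

For deterministic Lipschitz systems, Fonteneau, Murphy, Wehenkel and Ernst [3] obtained such a guarantee, with an error linear in the dispersion of the sample (see also [5], [17]). With $n$ well-spread transitions in a state-action space of dimension $D$, this error is of order $n^{-1/D}$. They asked for an extension to stochastic systems, and mentioned the case where the trajectories include the disturbances. We determine the optimal accuracy in that case.

Existing results offer two approaches. One may ignore the recorded disturbances, as in model-free Monte Carlo estimation [4] or nonparametric reinforcement learning [13], [14]. The benchmark rate is then that of Lipschitz regression, $n^{-1/(D+2)}$ [16]. Alternatively, one may treat a $k$-dimensional disturbance as $k$ more inputs of a deterministic system, which gives $n^{-1/(D+k)}$. Better rates are available when the dynamics and rewards are known [15], [18], when there are finitely many controlled states [12], or when the experimenter can choose and replay the disturbances [6], [11]. We assume none of these.

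We associate with each disturbance law $\nu$ a function $\Phi_\nu$, defined from the masses of small balls. For jointly Lipschitz systems on cubes with i.i.d. recorded disturbances, we prove three results.

1. A polynomial algorithm, which does not know $\nu$, computes a high-probability lower bound on the return. Up to a logarithmic factor and Lipschitz constants, its error at each stage is at most $\Phi_\nu(\alpha)$, where $\alpha$ is the mean sparsity of the sample along the policy. A variant outputs a policy together with such a bound.
2. Sparsity $\tilde O(n^{-1/D})$ can be reached for all policies at once by running trajectories from the initial state. This needs neither a simulator nor a coverage assumption.
3. For every $\nu$, no method improves on $\Phi_\nu(n^{-1/D})$ by more than a logarithmic factor in the worst case, even if it knows $\nu$ and samples adaptively anywhere. This holds for a fixed horizon larger than the state dimension and $L_f\ge1$, where $L_f$ is the Lipschitz bound on the dynamics.

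For uniform disturbances, the resulting sample complexity is $\tilde\Theta(\varepsilon^{-\Gamma_k})$, where

$$\Gamma_k=\frac{(D+2)(D+k)}{D+k+2}=D+\frac{2k}{D+k+2}.\tag{1}$$

This exponent is smaller than both $D+2$ and $D+k$ for every $k\ge1$. For $D=10$ and $k=2$, both existing approaches give the exponent $12$, whereas $\Gamma_k\approx10.29$. Recording the disturbances thus removes most of the cost of stochasticity.

In outline, the algorithm predicts the outcome of a transition from its nearest neighbour in state, action and disturbance. It then corrects the mean prediction with transitions that are much closer in state and action. Such corrections are the principle of control variates [1] and of doubly robust estimation [8]. Nearest-neighbour control variates for a single integral are studied in [2], [9]. We add a stratification of the disturbances, with a separate bandwidth in each stratum, which adapts to $\nu$. The recursion follows [3], [17], and its pessimistic analysis is standard [7]. The converse is the delicate part, because the observations carry no noise. We hide a small reward bump in a random Lipschitz function with many scales.

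Section II states the problem and Section III introduces $\Phi_\nu$. Section IV gives the algorithm, and Section V bounds its error. Section VI studies the sparsity of samples of trajectories. Section VII proves optimality and Section VIII concludes.

## II. Formulation of the problem

Let $X=[0,1]^{d_X}$, $U=[0,1]^{d_U}$ and $W=[0,1]^k$, with $d_X,d_U,k\ge1$. Write $Z=X\times U$, $z=(x,u)$ and $D=d_X+d_U\ge2$. All spaces, including products, carry the maximum norm, and $B(\cdot,s)$ is a closed ball of radius $s$. The system is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad r_t=\rho(x_t,u_t,w_t),\qquad t=0,\dots,T-1,$$

where the $w_t$ are independent with law $\nu$. A policy is a measurable rule $u_t=h(t,x_t)$, and its return is $J_T^h(x_0)=\mathbb E\sum_{t<T}r_t$.

We make three assumptions.

1. The functions $f:Z\times W\to X$ and $\rho:Z\times W\to\mathbb R$ are Lipschitz continuous with known constants $L_f$ and $L_\rho>0$. Otherwise $f$, $\rho$ and $\nu$ are unknown.
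2. We observe five-tuples $(x^l,u^l,w^l,r^l,y^l)$, $l=1,\dots,n$. With $z^l=(x^l,u^l)$, they satisfy $r^l=\rho(z^l,w^l)$ and $y^l=f(z^l,w^l)$.
3. Each $w^l$ has law $\nu$ and is independent of the earlier tuples and $z^l$ taken together.

The pair $z^l$ may depend on the past in any way. In particular, the sample may consist of trajectories of an unknown and changing behaviour policy. We cut it into $T+1$ consecutive nonempty blocks $\mathcal F_0,\dots,\mathcal F_T$, of deterministic sizes $n_0,\dots,n_T$.

We consider two tasks. In *evaluation*, we want a lower bound on $J_T^h(x_0)$ for a fixed policy $h$ which is $L_h$-Lipschitz in $x$. In *optimization*, we want a policy together with a lower bound on its return, and we set $L_h=1$ by convention. In both cases let

$$L_0=0,\qquad L_N=L_\rho+L_f\max(1,L_h)\,L_{N-1}.$$

For a confidence parameter $\delta\in(0,1)$, we write

$$\lambda=\ln(7n^5/\delta),\qquad H=\lceil\log_2n\rceil,\qquad s_j=2^{-j}.$$

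Note that $T\le n$ and $H+1\le n$.

## III. Measuring the disturbance law and the sample density

For $s,\alpha>0$ and $p\ge0$, define

$$p_\nu(s,\alpha)=\nu\big\{w:\ \nu(B(w,s))\le(\alpha/s)^D\big\},$$

$$\varphi(s,p,\alpha)=\min\Big\{sp,\ \big(s^2\alpha^Dp^{D+1}\big)^{\frac1{D+2}}\Big\},$$

$$\Phi_\nu(\alpha)=\sup_{s>0}\varphi\big(s,p_\nu(s,\alpha),\alpha\big).\tag{2}$$

A sample with spacing $\alpha$ has about $(s/\alpha)^D$ pairs within distance $s$ of a given pair. Hence $p_\nu(s,\alpha)$ is roughly the probability that a new disturbance cannot be matched to precision $s$ among those transitions. The function $\varphi$ is the cost of the unmatched disturbances. Their effect can either be bounded by Lipschitz continuity or be estimated by local averaging.

**Lemma 3.1 (Properties of $\Phi_\nu$):**

(i) $\Phi_\nu$ is nondecreasing, $\Phi_\nu(\alpha)\ge\alpha$, and $\Phi_\nu(c\alpha)\le c\,\Phi_\nu(\alpha)$ for $c\ge1$.

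(ii) For every $\nu$ and $\alpha\le1$, $\Phi_\nu(\alpha)\le2\alpha^{D/\Gamma_k}$.

(iii) Let $d\ge0$. If $\nu(B(w,s))\asymp s^d$ uniformly over $s\le1$ and $w$ in the support of $\nu$, then $\Phi_\nu(\alpha)\asymp\alpha^{D/\Gamma_d}$ as $\alpha\to0$.

*Proof:* (i) Monotonicity is clear, and $s=\alpha$ gives $\Phi_\nu(\alpha)\ge\alpha$. Moreover, $p_\nu(cs,c\alpha)\le p_\nu(s,\alpha)$ and $\varphi(cs,p,c\alpha)=c\,\varphi(s,p,\alpha)$.

(ii) Write $p=p_\nu(s,\alpha)$, which vanishes for $s>1$. For $s\le1$, cover $W$ by at most $(2/s)^k$ cubes of side $s$. A cube that meets the set defining $p$ has mass at most $(\alpha/s)^D$, so $p\le2^k\alpha^Ds^{-D-k}$. Therefore

$$s^2p^{D+1}\le s^2p^{2/(D+k)}\le4\alpha^{2D/(D+k)}.$$

Substituting this in the second term of $\varphi$ gives (ii).

(iii) Let $s_*=\alpha^{D/(D+d)}\ge\alpha$. Then $p_\nu(s,\alpha)$ equals $1$ below a constant multiple of $s_*$ and $0$ above another one. Finally, $\varphi(s_*,1,\alpha)=\alpha^{D/\Gamma_d}$. ■

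For a point mass, $\Phi_\nu(\alpha)=\alpha$, which is the linear rate of [3].

Let $\Delta_{N,m}(z)$ be the distance from $z$ to its $m$th nearest pair in $\mathcal F_N$, with $\Delta_{N,m}=1$ for $m>n_N$. We define the *sparsity* of the sample at $z$, and its mean along a policy, by

$$a(z)=\max_{0\le N\le T}\ \max_{m\ge1}\ m^{-1/D}\Delta_{N,m}(z),\qquad \alpha_t^h=\mathbb E_h\,a(z_t).$$

Here $\mathbb E_h$ refers to a new trajectory of $h$ from $x_0$, with the sample held fixed.

**Lemma 3.2 (Properties of the sparsity):**

(i) The function $a$ is $1$-Lipschitz and $n^{-1/D}\le a\le1$.

(ii) If $a(z)\le s\le1$, every block has at least $\frac12(s/a(z))^D$ pairs in $B(z,s)$.

(iii) If every point of $Z$ is within $\alpha^*$ of a pair of each block, then $a\le6\alpha^*$.

*Proof:* (i) Each $\Delta_{N,m}$ is $1$-Lipschitz and at most $1$. The lower bound comes from $m=n_N+1\le n$.

(ii) The number $M$ of such pairs is at least $1$, and $\Delta_{N,M+1}(z)\ge s$. Hence $2M\ge M+1\ge(s/a(z))^D$.

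(iii) Let $s=3\alpha^*\lceil m^{1/D}\rceil\le6\alpha^*m^{1/D}$. If $s\le1$, then $B(z,s)\cap Z$ contains $m$ disjoint balls of radius $\alpha^*$, so $\Delta_{N,m}(z)\le s$. If $s>1$, this inequality is trivial. ■

## IV. Computing a lower bound from a sample of five-tuples

Divide $Z$ into $\lfloor n^{1/D}\rfloor^D$ equal cubes, and let $\mathcal G$ be the set of their centres. Then $|\mathcal G|\le n$, and every $z$ is within $n^{-1/D}$ of $\mathcal G$.

Fix $c\in\mathcal G$. For $w\in W$, let $\pi(w)$ be the first index $l\in\mathcal F_0$ minimizing $\|(z^l,w^l)-(c,w)\|$, and let $R(w)$ be this minimum. Partition $W$ into the strata

$$W_j=\{s_j/2<R\le s_j\}\quad(0\le j<H),\qquad W_H=\{R\le s_H\}.$$

Let $j(w)$ be the index of the stratum of $w$. These objects depend only on $c$ and $\mathcal F_0$.

At stage $N$, each tuple carries a label $g^l$, specified in Table I. For $0\le i,j\le H$, let $m_{ij}$ be the number of tuples $l\in\mathcal F_N$ with $z^l\in B(c,s_i)$ and $w^l\in W_j$. Let $\bar e_{ij}$ be the average of $g^l-g^{\pi(w^l)}$ over these tuples. For each $j$, consider the candidates

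$$(0,\ s_j)\qquad\text{and}\qquad\Big(\bar e_{ij},\ s_i+s_j\sqrt{2\lambda/m_{ij}}\Big)\quad\text{for all }i\text{ with }m_{ij}\ge1.$$

Let $(\hat e_j,\omega_j)$ be the first candidate with the smallest second entry. Set

$$\beta_N(c)=\frac1{n_N}\sum_{l\in\mathcal F_N}\omega_{j(w^l)}+3\min\big\{1,\sqrt{\lambda/n_N}\big\},\tag{3}$$

$$q_N(c)=\frac1{n_N}\sum_{l\in\mathcal F_N}\Big(g^{\pi(w^l)}+\hat e_{j(w^l)}\Big)-L_N\beta_N(c).\tag{4}$$

> **Inputs:** the blocks, $x_0$, $\delta$, $L_f$, $L_\rho$ and, for evaluation, $h$ and $L_h$.
>
> **Output:** the bound $V_T(x_0)$ and, for optimization, a policy $\hat h$.
>
> **Algorithm:** Set $V_0=0$. For $N=1,\dots,T$:
>
> 1. Set $g^l=r^l+V_{N-1}(y^l)$ for $l\in\mathcal F_0\cup\mathcal F_N$.
> 2. Compute $q_N(c)$ from (4) for every $c\in\mathcal G$.
> 3. Define $Q_N(z)=\max_{c\in\mathcal G}\big(q_N(c)-L_N\|z-c\|\big)$.
> 4. For evaluation, define $V_N(x)=Q_N(x,h(T-N,x))$. For optimization, define $V_N(x)=\max_uQ_N(x,u)$, and let $\hat h(T-N,x)$ be a maximizer.

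TABLE I. An algorithm for computing a lower bound on the return.

A maximizer in step 4 is the action of the first $c=(x_c,u_c)$ that maximizes $q_N(c)-L_N\|x-x_c\|$. With exhaustive neighbour search, the algorithm uses $O(n^3)$ distance evaluations and arithmetic operations.

To analyse it, define

$$g_N(z,w)=\rho(z,w)+V_{N-1}(f(z,w)),\qquad G_N(z)=\int g_N(z,w)\,\nu(dw).$$

Both functions are $L_N$-Lipschitz, and they depend on the sample only through $\mathcal F_0,\dots,\mathcal F_{N-1}$. The labels at stage $N$ are $g^l=g_N(z^l,w^l)$. Adaptive sampling is handled by the following classical fact.

**Lemma 4.1 (Optional skipping):** Fix a block and a ball of $Z$. List in order the disturbances of the tuples of the block whose pair lies in the ball. On an enlarged probability space, this list is an initial segment of an i.i.d. sequence of law $\nu$ that is independent of the earlier blocks.

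*Proof:* Continue the block with infinitely many fictitious tuples, with pairs in the ball and fresh disturbances. Whether tuple $l$ is the $m$th selected one is decided before $w^l$ is drawn. Summing over $l$ shows that the $m$th selected disturbance has law $\nu$, conditionally on the earlier selected ones and the earlier blocks. ■

**Lemma 4.2 (One-step bounds):** Except with probability $4n^5e^{-\lambda}$, for all $N$ and all $c\in\mathcal G$,

$$G_N(c)-2L_N\beta_N(c)\le q_N(c)\le G_N(c).\tag{5}$$

*Proof:* Fix $N$ and $c$, and condition on the earlier blocks. Let $e(w)=g_N(c,w)-g^{\pi(w)}$, so that $|e|\le L_Ns_j$ on $W_j$. Let $e_j$ be the mean of $e$ under $\nu(\cdot\mid W_j)$. Strata of mass zero can be ignored. The candidate $(0,s_j)$ estimates $e_j$ to within $L_Ns_j$.

Now fix $i$ and $j$. By Lemma 4.1, the disturbances entering $\bar e_{ij}$ are an initial segment of an i.i.d. sequence of law $\nu(\cdot\mid W_j)$. By Hoeffding's inequality, the average of $e$ over its first $m$ terms is within $L_Ns_j\sqrt{2\lambda/m}$ of $e_j$, except with probability $2e^{-\lambda}$. We require this for all $i,j$ and all $m\le n$. When $z^l\in B(c,s_i)$, the difference $g^l-g^{\pi(w^l)}$ is within $L_Ns_i$ of $e(w^l)$. Hence $|\hat e_j-e_j|\le L_N\omega_j$, whichever candidate is selected.

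The function $w\mapsto g^{\pi(w)}+e_{j(w)}$ has mean $G_N(c)$, and its values lie in an interval of length $3L_N$. Its average over $\mathcal F_N$ is therefore within $3L_N\min\{1,\sqrt{\lambda/n_N}\}$ of $G_N(c)$, except with probability $2e^{-\lambda}$.

These estimates give (5). The total failure probability is at most $2Tn\big((H+1)^2n+1\big)e^{-\lambda}\le4n^5e^{-\lambda}$. ■

**Theorem 4.3 (Validity):** With probability at least $1-\delta$, simultaneously for all $x_0$, we have $V_T(x_0)\le J_T^h(x_0)$ for evaluation. Likewise, $V_T(x_0)\le J_T^{\hat h}(x_0)$ for optimization.

*Proof:* By (5) and the Lipschitz continuity of $G_N$, we have $Q_N\le G_N$ on $Z$. For any policy $h'$,

$$\mathbb E_{h'}G_{T-t}(z_t)=\mathbb E_{h'}\big[r_t+V_{T-t-1}(x_{t+1})\big].$$

Summing over $t$ gives

$$J_T^{h'}(x_0)-V_T(x_0)=\sum_{t=0}^{T-1}\mathbb E_{h'}\big[G_{T-t}(z_t)-V_{T-t}(x_t)\big].\tag{6}$$

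For $h'=h$ in evaluation, and $h'=\hat h$ in optimization, $V_{T-t}(x_t)=Q_{T-t}(z_t)$. Every term is then nonnegative. ■

An upper bound on $J_T^h(x_0)$ is obtained by changing the sign of the rewards.

## V. Tightness of the lower bound

The argument has two ingredients. The mass of a stratum is controlled by $p_\nu$, and its contribution to (3) is controlled by $\varphi$.

**Theorem 5.1 (Tightness):** With probability at least $1-\delta$, the conclusion of Theorem 4.3 holds and, for all $x_0$,

$$J_T^h(x_0)-V_T(x_0)\le300\,H\,(8\lambda)^{1/D}\sum_{t=0}^{T-1}L_{T-t}\,\Phi_\nu(\alpha_t^h).\tag{7}$$

For evaluation, $h$ is the given policy. For optimization, (7) holds simultaneously for all policies $h$, Lipschitz or not, and hence also bounds $J_T^h(x_0)-J_T^{\hat h}(x_0)$.

*Proof:* If $S$ is binomial with mean $\mu$, Markov's inequality applied to $e^{\pm S}$ gives

$$\mathbb P(S\ge2\mu+x)\le e^{-x},\qquad\mathbb P(S\le\mu/2-x)\le e^{-x}.\tag{8}$$

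Fix $N$ and $c\in\mathcal G$. Write $a=a(c)$, $b=(8\lambda)^{1/D}a$ and $p_j=\nu(W_j)$.

*Masses of the strata.* Let $j<H$ and $s=s_j/2$. Let $v_1,v_2,\dots$ be the sequence of Lemma 4.1 for $\mathcal F_0$ and $B(c,s)$. For $m\le n$, consider the set of $w$ such that $\nu(B(w,s))>\lambda/m$ and none of $v_1,\dots,v_m$ lies in $B(w,s)$. Its expected mass is at most $e^{-\lambda}$. Its mass is therefore at most $1/n$, except with probability $ne^{-\lambda}$. We require this for all $m\le n$.

If $s\ge a$, take for $m$ the number of pairs of $\mathcal F_0$ in $B(c,s)$. No point of $W_j$ is within $s$ of $v_1,\dots,v_m$, and Lemma 3.2 gives $\lambda/m\le(b/s)^D$. Thus

$$p_j\le p_\nu(s_j/2,b)+1/n.\tag{9}$$

If $s<a$, then $p_\nu(s,b)=1$ and (9) is trivial.

*Counts.* Let $M_i$ be the number of pairs of $\mathcal F_N$ in $B(c,s_i)$. Let $\hat p_j$ be the fraction of the disturbances of $\mathcal F_N$ that lie in $W_j$. By Lemma 4.1 and (8), with a union bound over the possible values of $M_i$, we may require

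$$\hat p_j\le2p_j+\lambda/n_N,\qquad m_{ij}\ge M_ip_j/2-\lambda.\tag{10}$$

Over all indices, the requirements leading to (9) and (10) fail with probability at most $(n^4+n^3+n^5)e^{-\lambda}$. Together with Lemma 4.2, the total is at most $7n^5e^{-\lambda}=\delta$. The rest of the proof is deterministic.

*Contribution of a stratum.* We claim that

$$p_j\omega_j\le4\,\varphi(s_j,p_j,b).\tag{11}$$

Assume $p_j>0$ and let $\eta=(s_j^2b^D/p_j)^{1/(D+2)}$, so that $\varphi(s_j,p_j,b)=p_j\min(s_j,\eta)$. If $\eta\ge s_j$, the claim follows from $\omega_j\le s_j$.

Otherwise $p_j(\eta/b)^D=s_j^2/\eta^2>1$, so $1>\eta>b\ge a\ge s_H$. Choose $i$ with $\eta\le s_i<2\eta$. Lemma 3.2 and (10) give

$$m_{ij}\ge\tfrac14p_j(\eta/a)^D-\lambda=2\lambda s_j^2/\eta^2-\lambda\ge\lambda s_j^2/\eta^2.$$

Hence $\omega_j\le2\eta+\sqrt2\,\eta$, which proves (11).

*Summation.* The function $\varphi$ is nondecreasing and subadditive in $p$, and doubling $s$ at most doubles it. By (9) and (11), $p_j\omega_j\le8\Phi_\nu(b)+4s_j/n$ for $j<H$. Also $p_H\omega_H\le1/n$. Using (10) and $\sum_j\omega_j\le2$, we get

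$$\beta_N(c)\le16H\,\Phi_\nu(b)+\frac{18}n+\frac{2\lambda}{n_N}+3\sqrt{\lambda/n_N}.$$

Lemma 3.2 with $s=1$ gives $\lambda/n_N\le b^D/4$. If $b\le1$, it follows that $\beta_N(c)\le36H\,\Phi_\nu(b)$, because $D\ge2$ and $1/n\le b\le\Phi_\nu(b)$. If $b>1$, the same bound follows from $\beta_N(c)\le4$.

For any $z$, let $c$ be a nearest point of $\mathcal G$. Then $\|z-c\|\le a(z)$ and $a(c)\le2a(z)$. By (5) and Lemma 3.1(i),

$$G_N(z)-Q_N(z)\le2L_N\big(\beta_N(c)+a(z)\big)\le146\,H(8\lambda)^{1/D}L_N\,\Phi_\nu(a(z)).$$

Lemma 3.1(i) also gives $\Phi_\nu(a(z))\le(1+a(z)/\alpha_t^h)\,\Phi_\nu(\alpha_t^h)$, so that $\mathbb E_h\Phi_\nu(a(z_t))\le2\Phi_\nu(\alpha_t^h)$. Since $V_{T-t}(x_t)\ge Q_{T-t}(z_t)$ along $h$, (7) follows from (6). ■

By Lemma 3.2(iii), $\alpha_t^h$ may be replaced in (7) by $6\alpha^*$, where $\alpha^*$ is the largest dispersion of a block in the sense of [3].

**Remark 5.2 (Partly recorded disturbances):** Suppose the disturbance has a further, unrecorded component, with values in a set of known diameter $\sigma\le1$. Suppose the Lipschitz and independence assumptions hold for the full disturbance. Replace $R$ by $\max(R,\sigma)$. Then $|e|\le L_Ns_j$ still holds on $W_j$, so Lemma 4.2 is unchanged. The proof of (9) applies to every nonempty stratum with $j<H$, except at most one with $s_j<2\sigma$. By (11), that stratum has $p_j\omega_j\le8(\sigma^2b^D)^{1/(D+2)}$. Hence (7) holds with $\Phi_\nu(\alpha)+(\sigma^2\alpha^D)^{1/(D+2)}$ in place of $\Phi_\nu(\alpha)$.

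## VI. Sparsity of a sample of trajectories

Trajectories need not visit all of $Z$, so their dispersion can be large. We show that $\alpha_t^h$ is nevertheless small in two situations. The first is passive sampling.

**Proposition 6.1 (Passive sampling):** Suppose each block consists of $K$ independent trajectories of a behaviour policy, under which $z_t$ has law $\mu_t$. If the law of $z_t$ under $h$ is at most $C_h\mu_t$, then

$$\mathbb E\,\alpha_t^h\le10\Big(\frac{C_h\,(6+2\ln(T+1))}K\Big)^{1/D}.$$

*Proof:* Let $\vartheta(z)=\inf_{0<s\le1}\mu_t(B(z,s))/s^D$. Fix $z$ with $\vartheta(z)>0$, and let $\zeta=K\vartheta(z)v^D/2$ for $v>0$. By (8),

$$\mathbb P\big(\Delta_{N,m}(z)>vm^{1/D}\big)\le e^{-m(\zeta-1)}.$$

Summing over $m$ and $N$ gives $\mathbb P(a(z)>v)\le(T+1)e^{2-\zeta}$ for $\zeta\ge2$. Integration and Jensen's inequality yield

$$\mathbb E\,a(z)\le\Big(\frac{6+2\ln(T+1)}{K\vartheta(z)}\Big)^{1/D}.$$

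Each point of $\{\vartheta<\tau\}$ is the centre of a ball of some radius $s\le1$ with mass below $\tau s^D$. By the Vitali covering lemma, this set is covered by such balls whose concentric balls of radius $s/5$ are disjoint. Comparing volumes in $Z$ gives $\sum s^D\le5^D$, so $\mu_t\{\vartheta<\tau\}\le5^D\tau$. Therefore $\mathbb P_h(\vartheta(z_t)^{-1/D}>v)\le C_h(5/v)^D$, and $\mathbb E_h\vartheta(z_t)^{-1/D}\le10\,C_h^{1/D}$. Fubini's theorem completes the proof. ■

In the second situation we choose the actions, but every trajectory must start from $x_0$. Table II describes one exploration run. It combines the update schedule of [19] with bonuses inversely proportional to the counts, as in [10].

> **Inputs:** a dyadic scale $s$, a number $K$ of trajectories, and $\lambda$.
>
> **Output:** $K$ trajectories of length $T$ from $x_0$.
>
> **Algorithm:** Partition $Z$ into $s^{-D}$ cells $E=E_X\times E_U$ of side $s$. Set $P_t(E)=T$ for all $t<T$. Write $\bar P_t(x)=\max\{P_t(E):x\in E_X\}$ and $\bar P_T=0$. Group the visits to each $(t,E)$ into phases of lengths $\ell_1=T$ and $\ell_{i+1}=\lfloor(1+1/T)\ell_i\rfloor$. Repeat $K$ times:
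>
> 1. For $t=0,\dots,T-1$, select a cell $E$ attaining $\bar P_t(x_t)$ and play the centre of $E_U$. The *target* of this visit is $Y=\bar P_{t+1}(x_{t+1})$.
> 2. For each $(t,E)$ that has just completed a phase, of length $\ell$ and mean target $\bar Y$, set $P_t(E)=\min\{T,\ (1+1/T)\bar Y+3T^2\lambda/\ell\}$.

TABLE II. An exploration run at scale $s$.

Let $K=\lfloor n/(T(T+1)(H+1))\rfloor$. We form each block from $H+1$ runs, one at each scale $s_0,\dots,s_H$. Any remaining transitions are collected arbitrarily and added to the last block.

**Theorem 6.2 (Active sampling):** Suppose $K\ge1$. Let $L=\max(1,L_f)$ and $\kappa=\sum_{t<T}L^t$. There is a universal constant $C$ such that, with probability at least $1-\delta$, for all policies $h$ and all $t<T$,

$$\alpha_t^h\le C\kappa\,\big(T^7\lambda^4/n\big)^{1/D}.$$

*Proof:* Let $\mu$ denote the conditional mean of a target $Y\in[0,T]$, just before its disturbance is drawn. By convexity, the conditional mean of $e^{-Y/T^2}$ is at most $\exp(-(1-e^{-1/T})\mu/T)$. Along a phase, the exponential of $\sum\big((1-e^{-1/T})\mu/T-Y/T^2\big)$ is thus a supermartingale. It exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

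Take a union bound over the $n$ indices at which a phase can begin, and use $1-e^{-1/T}\ge1/(T+1)$. With probability at least $1-\delta$, every completed phase satisfies

$$\bar\mu\le(1+1/T)\bar Y+2T^2\lambda/\ell,\tag{12}$$

where $\bar\mu$ is the average of its conditional means.

*The tables are optimistic.* Fix a run at scale $s$. Let $M(z,r)$ be the total number of pairs it collects in $B(z,r)$. Define $\Psi_T^r=0$ and

$$\Psi_t^r(z)=\frac1{1+M(z,r)}+\int\sup_u\Psi_{t+1}^r(f(z,w),u)\,\nu(dw).$$

These functions are lower semicontinuous and bounded by $T$. Backward induction and the Lipschitz continuity of $f$ show that

$$\|z-z'\|\le\epsilon\quad\Longrightarrow\quad\Psi_t^{\,r+L^{T-1-t}\epsilon}(z)\le\Psi_t^r(z').\tag{13}$$

Let $\varrho_t=s\sum_{i<T-t}L^i$. We claim that $P_t(E)\ge\Psi_t^{\varrho_t}(z)$ at all times, for all $z\in E$. This is true initially. Consider an update of $P_t(E)$, and assume the claim holds before it. Every visit of the phase took place at some $z'$ within $s$ of $z$. By the claim and (13), its conditional mean satisfies

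$$\mu\ge\int\sup_u\Psi_{t+1}^{\varrho_{t+1}}(f(z',w),u)\,\nu(dw)\ge\int\sup_u\Psi_{t+1}^{\varrho_t}(f(z,w),u)\,\nu(dw).$$

Also $M(z,\varrho_t)\ge\ell$. Hence $\Psi_t^{\varrho_t}(z)\le\bar\mu+1/\ell$, and (12) shows that the update preserves the claim.

*The tables are small on average.* Let $A_t$ be the sum of $\bar P_t(x_t)$ over the $K$ trajectories. The first phase of a cell contributes at most $T^2$ to $A_t$. Each later phase contributes at most $6T^2\lambda$ plus $(1+1/T)^2$ times the sum of the targets of the preceding phase. Phase lengths at least double every $2T$ phases, so each $(t,E)$ has $O(T\lambda)$ phases. Therefore

$$A_t\le(1+1/T)^2A_{t+1}+O(T^3\lambda^2s^{-D}),$$

and $A_0=O(T^4\lambda^2s^{-D})$. Since $\varrho_0=\kappa s$, optimism gives, for every $h$ and $t$,

$$\mathbb E_h\frac1{1+M(z_t,\kappa s)}\le\sup_u\Psi_0^{\varrho_0}(x_0,u)\le\frac{A_0}K=O\Big(\frac{T^4\lambda^2}{Ks^D}\Big).\tag{14}$$

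*Conclusion.* Suppose $a(z)>v\ge\kappa/n$. Then, for some $m$, some block has fewer than $m$ pairs within distance $r=vm^{1/D}<1$ of $z$. Choose its run with $\kappa s\le r<2\kappa s$. For that run, $1+M(z,\kappa s)\le m\le(2\kappa s/v)^D$.

By (14), Markov's inequality and a union bound over the $(T+1)(H+1)$ runs,

$$\mathbb P_h(a(z_t)>v)\le O(T^7\lambda^4/n)\,(2\kappa/v)^D.$$

Integrating this tail bound, with $D\ge2$, proves the theorem. ■

## VII. Optimality for every disturbance law

In this section, a *procedure* may know $\nu$ and $f$ and may be randomized. It chooses each of its $n$ queries $z^l$ anywhere in $Z$, as a function of the past, and observes the resulting five-tuple. For evaluation, the policy is revealed after sampling, as is appropriate off-policy.

**Theorem 7.1 (Converse):** Let $T\ge d_X+1$, $L_f\ge1$ and $x_0\in X$. Let $n$ exceed a threshold depending only on $D$, $k$ and $T$. For any law $\nu$ on $W$, set

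$$\varepsilon_n=\frac{L_\rho\,\Phi_\nu(n^{-1/D})}{11\ln^3n}.$$

(a) For every evaluation procedure, there are a system satisfying Assumption 1 and an open-loop policy whose return is estimated with error above $\varepsilon_n$, with probability at least $2/5$.

(b) For every optimization procedure, there is such a system on which the returned policy is more than $\varepsilon_n$ from optimal at $x_0$, with probability at least $2/5$.

The proof compares a random reward function with the same function plus a bump at a random location. Because the procedure cannot choose the disturbances, a query in the bump is usually far from all other queries in $Z\times W$. Some random coefficient of the reward is then seen by this query alone, and it acts as observation noise.

*Proof:* By scaling, assume $L_\rho=1$. Write $\alpha=n^{-1/D}$, $\Phi=\Phi_\nu(\alpha)$ and $\Lambda=\ln n$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\nu$ and in the procedure.

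*Step 1: the critical scale.* Choose $s\in[\alpha,1]$ such that $p=p_\nu(s,\alpha)$ satisfies $\varphi(s,p,\alpha)\ge\Phi/2$. This is possible because, in (2), values $s<\alpha$ contribute less than $s=\alpha$ and values $s>1$ contribute zero. Put

$$M=ns^D,\qquad A=\{w:\nu(B(w,s))\le1/M\},\qquad A'=\{w\in W:\operatorname{dist}(w,A)\le s/4\}.$$

Then $\nu(A)=p$, and we claim that

$$\nu(B(w,s/2))\le1/M\ \text{ for all }w\in A',\qquad\nu(A')\le7p.\tag{15}$$

The first inequality holds because $B(w,s/2)$ lies in a ball of radius $s$ centred in $A$. It implies that $p'=\nu(A')\le p_\nu(s/2,\alpha)$. Since $p'\ge p$ and $D\ge2$,

$$\Phi\ge\varphi(s/2,p',\alpha)\ge\tfrac12(p'/p)^{3/4}\varphi(s,p,\alpha)\ge\tfrac14(p'/p)^{3/4}\,\Phi.$$

This proves the second inequality.

Let $\theta=\max(1,pM)^{1/(D+2)}$, so that $\varphi(s,p,\alpha)=sp/\theta$. Define

$$\eta=\begin{cases}s/(\theta\Lambda^3)&\text{if }\theta\le\Lambda^{5/2}\quad\text{(case 1)},\\ s/(\theta\Lambda^{3/2})&\text{if }\theta>\Lambda^{5/2}\quad\text{(case 2)},\end{cases}\qquad\qquad\varepsilon=\frac{\eta p}2\ge\frac\Phi{4\Lambda^3}.$$

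For large $n$, we have $\eta\le s/64$.

*Step 2: the reward functions.* Draw $c$ uniformly in $Z$ and let

$$b_c(z,w)=\tfrac12\big(\eta-\max\{\|z-c\|,\operatorname{dist}(w,A)\}\big)_+.$$

This bump is $\frac12$-Lipschitz, and $\int b_c(c,w)\,\nu(dw)\ge\varepsilon$. We will compare $\rho_0$ with $\rho_1=\rho_0+b_c$. In case 1, let $\rho_0=0$.

In case 2, let $\varrho_\ell=2^{-\ell}s/16$, and let $\ell^*$ be the largest $\ell$ with $\varrho_\ell\ge4\eta$. Then $\ell^*=O(\Lambda)$. A *tent of level* $\ell\in\{0,\dots,\ell^*\}$ is a function

$$\tau(z,w)=\big(\varrho_\ell-\|(z,w)-\zeta\|\big)_+,\qquad\zeta\in(\varrho_\ell\mathbb Z)^{D+k},$$

restricted to $Z\times W$. We keep only the tents that are nonzero and vanish outside $Z\times A'$. Set

$$\rho_0=\gamma\sum_\tau\xi_\tau\,\tau,\qquad\gamma=\frac1{2^{D+k+2}(\ell^*+1)}.$$

The coefficients $\xi_\tau$ are independent of each other and of $c$, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. At most $2^{D+k}$ tents of each level are positive at any point. Hence $\rho_0$ is $\frac12$-Lipschitz and $\rho_1$ is $1$-Lipschitz.

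*Step 3: the mean of $\rho_0$ is negligible.* Let $\bar\rho_0(z)=\int\rho_0(z,w)\,\nu(dw)$. We show that, with probability $1-o(1)$,

$$\sup_z|\bar\rho_0(z)|\le\varepsilon/(8T).\tag{16}$$

Only case 2 needs proof. For fixed $z$, write $\bar\rho_0(z)=\sum_\tau\xi_\tau a_\tau$. By (15), $0\le a_\tau\le s/M$ and $\sum_\tau a_\tau\le sp$. Thus $\sum_\tau a_\tau^2\le s^2p/M$, and

$$\frac{\varepsilon^2}{s^2p/M}=\frac{\theta^D}{4\Lambda^3}\ge\frac{\Lambda^2}4.$$

By Hoeffding's inequality, $|\bar\rho_0(z)|$ exceeds $\varepsilon/(16T)$ with probability at most $2\exp(-\Lambda^2/(2048T^2))$. Since $\varepsilon\ge\alpha/(4\Lambda^3)$, the cube $Z$ has an $\varepsilon/(16T)$-net of size polynomial in $n$. A union bound and Lipschitz continuity give (16).

*Step 4: the bump cannot be detected.* Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $c$, the random seed of the procedure and the sample, when the reward is $\rho_0$ or $\rho_1$ respectively. We show that, for large $n$,

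$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/10.\tag{17}$$

Under $\mathbb P_0$, the seed and the sample are independent of $c$. The expected number of queries in $B(c,r)$ is then at most $n(2r)^D$.

In case 1, the two experiments coincide until a tuple falls in $B(c,\eta)\times A'$. Under $\mathbb P_0$ this has probability at most

$$7pn(2\eta)^D=O(\theta^2\Lambda^{-3D})=O(1/\Lambda).$$

This proves (17) in case 1. We treat case 2 in four parts.

*(4a) Drawing the disturbances in advance.* Say that $z$ is in *zone* $\ell$ if $\ell$ is the largest index in $\{0,\dots,\ell^*\}$ with $\|z-c\|\le2\varrho_\ell$. The remaining points form an outer zone. Give each zone its own independent i.i.d. sequence $v_{\ell,1},v_{\ell,2},\dots$ of law $\nu$, and let the $i$th query in zone $\ell$ receive $v_{\ell,i}$. This does not change the law of either experiment.

Give zone $\ell$ the budget

$$m_\ell=\big\lfloor20(\ell^*+1)\,n\,(4\varrho_\ell)^D\big\rfloor.$$

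The outer zone has no limit. Stop the experiment just before a query that would exceed a budget. By Markov's inequality, stopping has $\mathbb P_0$-probability at most $1/20$. The distance in (17) is at most this probability plus the distance between the stopped experiments. It remains to show that the latter is $o(1)$.

*(4b) Private tents.* Call an index $i\le m_{\ell^*}$ *sensitive* if $v_i:=v_{\ell^*,i}$ satisfies $\operatorname{dist}(v_i,A)<\eta$. In the stopped experiment, only queries of zone $\ell^*$ with a sensitive index can see the bump.

For a sensitive $i$, let $\ell_i$ be the smallest $\ell\le\ell^*$ with the following property: no other disturbance $v_{\ell',i'}$ with $\ell'\ge\ell$ and $i'\le m_{\ell'}$ lies in $B(v_i,2\varrho_\ell)$. If there is no such level, set $\ell_i=\ell^*+1$.

If $\ell_i\le\ell^*$, let $\tau_i$ be the tent of level $\ell_i$ whose centre is nearest to $(c,v_i)$, with ties broken by a fixed rule. It has three properties.

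- It vanishes beyond distance $2\varrho_{\ell_i}$ from $(c,v_i)$. Since $\eta+2\varrho_0\le s/4$, it is one of the tents we kept.
- It is at least $\varrho_{\ell_i}/2-\eta\ge\varrho_{\ell_i}/4$ on $B(c,\eta)\times\{v_i\}$.
- In the stopped experiment, it vanishes at every query other than the $i$th of zone $\ell^*$. Indeed, a query where it is positive lies in a zone $\ell'\ge\ell_i$ and has its disturbance in $B(v_i,2\varrho_{\ell_i})$.

The tents $\tau_i$ are distinct, since two indices sharing a tent would violate the definition of $\ell_i$. Their selection depends only on $c$ and the sequences drawn in advance.

*(4c) Conditional comparison.* Condition on $c$, the seed, these sequences, and all coefficients other than the $\xi_{\tau_i}$. We claim that the conditional distance between the stopped experiments is at most $\sqrt S$, where

$$S=\sum_{i\text{ sensitive}}S_i,\qquad S_i=\frac{10\,\eta^2}{\gamma^2\varrho_{\ell_i}^2}.$$

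We may assume $S<1$. Then no $\ell_i$ equals $\ell^*+1$, because $\varrho_{\ell^*+1}<4\eta$.

In both experiments, the stopped sample is the same function of the successive rewards at sensitive queries. We record $0$ for a sensitive query that is never made. Given the earlier rewards, it is determined whether query $i$ is made, and so is its location $z$. Its reward is a known number plus $\gamma\,\tau_i(z,v_i)\,\xi_{\tau_i}$, with $b_c(z,v_i)$ added under $\rho_1$. The coefficient $\xi_{\tau_i}$ is independent of the past.

If $z\notin B(c,\eta)$, the two conditional laws are equal. Otherwise they differ by a shift of $\xi_{\tau_i}$ of size at most $2\eta/(\gamma\varrho_{\ell_i})$. Let $\psi$ be the square root of the density of $\xi_{\tau_i}$. For any shift $x$,

$$\int\big(\psi(\xi)-\psi(\xi-x)\big)^2d\xi\le x^2\int\psi'(\xi)^2d\xi=\pi^2x^2/4.$$

The Hellinger affinity of the two conditional laws is thus at least $1-S_i/2$, whatever the past. Integrating out the rewards from last to first, the joint affinity is at least $\prod_i(1-S_i/2)\ge1-S/2$. This implies the claimed bound $\sqrt S$.

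*(4d) Averaging.* By (15), an index is sensitive with probability at most $7p$. Given $v_i$ with $i$ sensitive, (15) and a union bound give, for $\ell\le\ell^*$,

$$\mathbb P(\ell_i>\ell\mid v_i)\le\frac1M\sum_{\ell'\ge\ell}m_{\ell'}=O(\Lambda\,2^{-\ell D})=O(\Lambda\,4^{-\ell}).$$

Therefore

$$\mathbb E\big[\varrho_{\ell_i}^{-2}\mid v_i\big]\le\varrho_0^{-2}\Big(1+\sum_{\ell=0}^{\ell^*}4^{\ell+1}\,\mathbb P(\ell_i>\ell\mid v_i)\Big)=O(\Lambda^2/s^2).$$

Since $m_{\ell^*}=O(\Lambda n\eta^D)$ and $\gamma^{-2}=O(\Lambda^2)$,

$$\mathbb ES=O\big(\Lambda^5np\,\eta^{D+2}/s^2\big)=O\big(\Lambda^{5-3(D+2)/2}\big)=O(1/\Lambda).$$

The distance between the stopped experiments is at most $\sqrt{\mathbb ES}=o(1)$. This proves (17).

*Step 5: the control problem.* Let $f$ drop the first coordinate of the state, shift the others, and append the first coordinate of the action. This map is $1$-Lipschitz and does not depend on $w$. An open-loop policy $h_c$ can load any state in $d_X$ steps, and so reach $z_{d_X}=c$.

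On the event (16), we have the following.

- Under $\rho_0$, every policy has return at most $\varepsilon/8$.
- Under $\rho_1$, the policy $h_c$ has return at least $7\varepsilon/8$.
- Under $\rho_1$, a policy whose trajectory avoids $B(c,\eta)$ has return at most $\varepsilon/8$.

For (a), let $\mathcal E$ be the event that the estimated return of $h_c$ is at least $\varepsilon/2$. By (17), one of $\mathbb P_0(\mathcal E)$ and $\mathbb P_1(\mathcal E^c)$ is at least $9/20$. In that experiment, the error is at least $3\varepsilon/8>\varepsilon_n$ with probability at least $9/20-o(1)$.

For (b), the trajectory of the returned policy is determined by the seed and the sample. Under $\mathbb P_0$ it meets $B(c,\eta)$ with probability at most $T(2\eta)^D=o(1)$. By (16) and (17), under $\rho_1$ the policy loses at least $3\varepsilon/4$ against $h_c$, with probability at least $9/10-o(1)$.

These probabilities are averages over $c$ and the coefficients. In each case, some fixed choice of them gives a failure probability of at least $2/5$. ■

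For either task, let $\varepsilon^*(n,\nu)$ be the infimum of the errors that some procedure guarantees with probability at least $2/3$ on every system satisfying Assumption 1. For evaluation, the guarantee is required for each $L_h$-Lipschitz policy.

**Corollary 7.2 (Minimax error):** Let $T\ge d_X+1$ and $L_f\ge1$. For both tasks, every $\nu$, and all $n$ above a threshold depending only on $D$, $k$ and $T$,

$$\frac{L_\rho}{11\ln^3n}\,\Phi_\nu(n^{-1/D})\ \le\ \varepsilon^*(n,\nu)\ \le\ C(\ln n)^{1+5/D}\,\Phi_\nu(n^{-1/D}).$$

The constant $C$ depends only on $T$, $L_f$, $L_\rho$ and $L_h$. The upper bound is attained from trajectories started at $x_0$, without knowledge of $f$ or $\nu$. If $\nu$ is as in Lemma 3.1(iii), the sample complexity is $\tilde\Theta(\varepsilon^{-\Gamma_d})$.

*Proof:* The lower bound is Theorem 7.1. For the upper bound, combine Theorems 5.1 and 6.2 with $\delta=1/6$, and use Lemma 3.1(i). The last statement follows from Lemma 3.1(iii). ■

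## VIII. Conclusions and future research

We have extended the performance bounds of [3] to Lipschitz systems with recorded i.i.d. disturbances. The linear dependence on the sample dispersion is replaced by the function $\Phi_\nu$. Under the conditions of Corollary 7.2, this function is the minimax error for each disturbance law, up to logarithmic factors, and one algorithm attains it for all laws. A simulator with free choice of states and actions, but not of disturbances, does not improve the worst-case rate.

The upper and lower bounds differ by logarithmic factors, and we have not shown that the dependence on the horizon is optimal. As in [3], the constants grow exponentially with $T$ when $L_f\max(1,L_h)>1$. The method also needs known Lipschitz constants, including in the disturbance. With unrecorded noise of size $\sigma$, our guarantee keeps the faster rate only while the additional term of Remark 5.2 is the smaller one.

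Natural next questions are the optimal rates for smoother systems, for disturbances that are correlated in time, and for the cumulative regret incurred during exploration.
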